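\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hb}{\overline{H}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotically exact polynomial estimation of fast-sampled Gauss--Markov signals under random parameter matrices, time-correlated noise and deception attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random sensor gains and missing measurements are normally regarded as a loss of information. We ask whether a sensor with such faults can be better than a perfect one when the additive noise is time-correlated. The signal and the noise are independent, zero-mean, nondegenerate Gauss--Markov diffusions, sampled with period $h\to0$ on a fixed interval. The measurement matrices are i.i.d.\ and unobserved, and each measurement is replaced by white attack noise with any fixed probability below one. With a deterministic matrix, the error of every estimator stays away from zero. We prove that the same happens with random matrices if the estimator is quadratic, or is linear in Kronecker powers of single observations up to any fixed order. In contrast, the least-squares cubic estimator, with products across sampling times, has vanishing error on an explicit subspace of linear functionals of the signal, and only there. For Gaussian matrices we determine this subspace for every degree and for unrestricted estimators. The resulting rank condition does not involve the drift matrices or the attacks. On its subspace, a recursive cubic filter attains mean squared error $O(h^{1/4})$; under a support condition on the observations, no polynomial estimator of fixed degree has a better order.
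\end{abstract}

\section{Introduction}

Measurements collected through a network are subject to fading, sensor failures and multiplicative disturbances, all of which can be described by a random matrix in the measurement equation. At high sampling rates the additive noise is, in addition, correlated in time. Least-squares (LS) linear estimators for models with both features can be found in \cite{LiuShi,CHL}. If the channel is insecure, an adversary may also replace some of the measurements by noise \cite{CL,CHuL}.

Since such observations are not Gaussian, polynomial estimators can improve on linear ones. Recursive quadratic filters go back to \cite{DGR}; they were extended to higher degrees and finite lags in \cite{CGR}, to random parameter matrices in \cite{CGL}, and refined by output injection in \cite{CCGP}. Caballero-\'Aguila and Linares-P\'erez \cite{CL} obtained the quadratic filter and smoother when random matrices, time-correlated noise and deception attacks act together. In their simulations the error decreases as the sensor becomes more reliable.

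Their combination of hypotheses suggests a question that, as far as we know, has not been raised. The random matrix changes at every sample and acts only on the signal, whereas the noise changes slowly. The faults therefore mark the signal and leave the noise unmarked. A \emph{known} gain modulation is a classical way of removing drift \cite{ET}, but here the receiver sees neither the matrices nor the attack times. \emph{Can a faulty sensor under attack nevertheless beat a perfect one, and what degree must the estimator have?}

The closest earlier work concerns continuously observed diffusions. Quadratic variations carry exact information on a hidden state; this is used in filtering by Joannides and LeGland \cite{JL} and by Crisan, Kouritzin and Xiong \cite{CKX}, who also treat Ornstein--Uhlenbeck noise, and recently in a radar model \cite{CD}. Yor \cite{Yor} and Auerhan and L\'epingle \cite{AL} iterated covariations to identify the filtrations of quadratic Brownian martingales. Covariations can be estimated from noisy samples by pre-averaging \cite{JLMPV}, and the statistical rates for spot volatility are known \cite{HMS}. Our algorithm is built on these two ideas, iteration and pre-averaging. Those works do not say what an estimator of \emph{prescribed degree} can recover, which is our main concern.

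There are two difficulties. {\em (1)} As $h\to0$, the number and size of the coefficients of a polynomial estimator are unrestricted, so an impossibility proof must control all their mean-square limits. {\em (2)} Information bounds cannot do this, because the data may determine the signal while every polynomial of the given degree fails to do so.

For nondegenerate Gauss--Markov signal and noise, with i.i.d.\ matrices and attacks (hypotheses (H1)--(H4) below), our contributions are as follows.
{\em (a)} Neither quadratic estimators nor the Kronecker-power scheme of \cite{CL}, extended to any fixed order, recover any nonzero linear functional of the signal as $h\to0$.
{\em (b)} Cubic and quartic estimators recover exactly an explicit subspace $\cR_1$. When it is nonzero, the faulty sensor eventually beats the perfect one on it.
{\em (c)} Degree $2r+1$ recovers a Krylov-type subspace $\cR_r$. For Gaussian matrices, degree $2r+2$ recovers nothing more, and no estimator goes beyond the union of these subspaces.
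{\em (d)} A recursive cubic filter has mean squared error $O(h^{1/4})$ on $\cR_1$, and under a support condition this order is optimal for every fixed degree.

\medskip
Section 2 describes the model. Section 3 identifies the recoverable functionals, and Section 4 gives the algorithm and the lower bound on the rate. Section 5 works out three examples and Section 6 concludes. The longer proofs are in four appendices.

\medskip
\emph{Notation.} Constants $C,\kappa>0$ may depend on the model, the degree and the estimated functional, but not on $h$, on time indices or on the coefficients of a competing estimator.

\begin{center}\small
\begin{tabular}{ll}
\hline
$\Hb$, $\Ht_k$ & Mean $E[H_k]$ and fluctuation $H_k-\Hb$\\
$y^\alpha$, $|\alpha|$ & Monomial with multi-index $\alpha$, and its degree\\
$\|\xi\|_q$, $\|\xi\|$ & $(E|\xi|^q)^{1/q}$, and the same with $q=2$\\
$\xi=O(a)$, $\xi$ random & $\|\xi\|_q\le C_q\,a$ for every finite $q$, as $h\to0$\\
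$a\asymp b$ & $\kappa b\le a\le Cb$ for small $h$\\
$(M_1\,|\,\cdots\,|\,M_r)$, $Diag(M_1,M_2)$ & Partitioned and block diagonal matrices\\
\hline
\end{tabular}
\end{center}

\section{Observation model}

The signal $x(t)\in\mathbb R^{n_x}$ and the noise $v(t)\in\mathbb R^{n_z}$ satisfy
\begin{equation}\label{sde}
dx=Ax\,dt+dW^x,\qquad dv=Dv\,dt+dW^v,\qquad 0\le t\le1,
\end{equation}
with constant matrices $A$ and $D$. For $h=1/N$, put $x_k=x(kh)$ and $v_k=v(kh)$. The sensor outputs $z_k$ and the received observations $y_k$ are
\begin{equation}\label{obs}
z_k=H_kx_k+v_k,\qquad y_k=(1-\lambda_k)z_k+\lambda_kw_k,\qquad 1\le k\le N.
\end{equation}
The following hypotheses are in force throughout; none of the laws in them depends on $h$.
\begin{itemize}
\item[\em (H1)] $W^x$ and $W^v$ are Brownian motions with positive definite covariance matrices $Q$ and $R$. The vectors $x(0)$ and $v(0)$ are zero-mean Gaussian, with nonsingular covariances.
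\item[\em (H2)] The matrices $H_k$ are i.i.d., with finite moments of all orders.
\item[\em (H3)] The vectors $w_k$ are i.i.d., with zero mean, covariance $\Sigma^w$ and finite moments of all orders. The $\lambda_k$ are i.i.d.\ Bernoulli variables with mean $\lb\in[0,1)$.
\item[\em (H4)] $x(0)$, $v(0)$, $W^x$, $W^v$, $\{H_k\}$, $\{w_k\}$ and $\{\lambda_k\}$ are mutually independent.
\end{itemize}

\begin{remark}
For each $h$ we have $v_k=e^{Dh}v_{k-1}+u_{k-1}$ with white $u_k$, so (\ref{obs}) is an instance of the model of \cite{CL}. No stability or observability is assumed, and any finite horizon reduces to $[0,1]$ by a change of time unit. The results rely on the faults being renewed at every sample while the noise has continuous paths.
\end{remark}

We write $p=1-\lb$ and
$$X=\binom{x}{v},\quad \mathcal A=Diag(A,D),\quad \Sigma=Diag(Q,R),\quad Y=\Hb x+v,\quad J=\binom{I}{-\Hb}.$$
Thus $dX=\mathcal AX\,dt+dW$, where $W$ is a Brownian motion with covariance $\Sigma$. A shift $X\mapsto X+Ja$ moves the signal by $a$ and leaves $Y$ unchanged.

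\section{Least-squares polynomial estimation}

We consider three classes of estimators:
\begin{itemize}
\item $\cP_d$, the polynomials of total degree at most $d$ in the entries of $y_1,\ldots,y_N$;
\item $\cP_d^\circ$, the sums $\sum_kf_k(y_k)$ of polynomials $f_k$ of degree at most $d$;
\item $\cP_\infty$, all square-integrable functions of $y_1,\ldots,y_N$.
\end{itemize}
The filter of \cite{CL} is the orthogonal projection onto $\cP_2^\circ$. For $c\in\mathbb R^{n_x}$ and $1\le d\le\infty$, define
$$\eps_d(c,h)=\min_{F\in\cP_d}E\big[(c^Tx(1)-F)^2\big],\qquad
\cE_d=\Big\{c:\ \lim_{h\to0}\eps_d(c,h)=0\Big\},$$
and define $\eps_d^\circ$ and $\cE_d^\circ$ from $\cP_d^\circ$ in the same way. The linear space $\cE_d$ is the \emph{recoverable subspace} of degree $d$.

\subsection{Conditional moments of the observations}

For $X=(x,v)$, let $\pi_X$ be the law of $(1-\lambda_1)(H_1x+v)+\lambda_1w_1$, and let $m_\alpha(X)=\int y^\alpha\,\pi_X(dy)$. Given the path $X$, the observations are independent with laws $\pi_{X_k}$. The covariances of the entries of $H_k$ enter through the symmetric matrices
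$$M_S=E\big[\Ht_k^TS\Ht_k\big],\qquad S=S^T\in\mathbb R^{n_z\times n_z}.$$

\begin{proposition}\label{pmom}
\begin{itemize}
\item[(a)] If $F\in\cP_d$, $d<\infty$, then $E[F\,|\,X]$ is a linear combination of products, of total degree at most $d$ in $X_1,\ldots,X_N$, of factors of three kinds:
$$u^TY_k,\qquad x_k^TM_Sx_k,\qquad T(x_k)\ \text{ with $T$ homogeneous of degree at least }3.$$
If the entries of $H_k$ are jointly Gaussian, the first two kinds suffice.
\item[(b)] $J^T\nabla m_\alpha(0)=0$ for every $\alpha$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $E[\prod_ky_k^{\alpha_k}\,|\,X]=\prod_km_{\alpha_k}(X_k)$ and
$$m_\alpha(X)=\lb E[w_1^\alpha]+p\sum_{\beta\le\alpha}\binom{\alpha}{\beta}Y^{\alpha-\beta}T_\beta(x),\qquad T_\beta(x)=E\big[(\Ht_1x)^\beta\big].$$
The polynomial $T_\beta$ is homogeneous of degree $|\beta|$. It vanishes for $|\beta|=1$ and has the form $x^TM_Sx$ for $|\beta|=2$. In the Gaussian case, Wick's formula expresses every $T_\beta$ through those with $|\beta|=2$. This proves (a). Part (b) follows from $m_\alpha(Ja)=\lb E[w_1^\alpha]+pT_\alpha(a)$.
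\end{proof}

Our benchmark is a perfect sensor: it has a deterministic matrix $H^0$, is never attacked, and is read continuously. Its optimal error is
$$\eps^0(c;H^0)=Var\big[c^Tx(1)\ \big|\ H^0x(t)+v(t),\ 0\le t\le1\big].$$

\begin{proposition}\label{pfloor}
Let $c\ne0$. Then $\eps^0(c;H^0)>0$ for every $H^0$. Moreover,
$$\eps_1(c,h)\ge\eps_2^\circ(c,h)\ge\eps_2(c,h)\ge\eps^0(c;\Hb)$$
for every $h$, and these three errors converge to $\eps^0(c;\Hb)$ as $h\to0$.
\end{proposition}

\begin{proof}
See Appendix \ref{Afloor}.
\end{proof}

\subsection{Recoverable subspaces}

Put $\cR_0=\{0\}$ and
\begin{equation}\label{Rr}
\cR_r=\mathrm{span}\big\{M_{S_j}Q\cdots M_{S_1}Q\,\Hb^Tu:\ 1\le j\le r,\ S_i=S_i^T,\ u\in\mathbb R^{n_z}\big\}.
\end{equation}
Equivalently, $\cR_{r+1}$ is spanned by the vectors $M_SQb$ with $b\in\cR_r+\mathrm{range}\,\Hb^T$. This increasing sequence is constant after its first repetition, hence from $r=n_x$ on. Let also $\cV=\mathrm{range}\,M_I$, whose orthogonal complement is $\{a:\Ht_ka=0\text{ a.s.}\}$.

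\begin{theorem}\label{tmain}
Under (H1)--(H4):
\begin{itemize}
\item[(a)] $\cE_1=\cE_2=\{0\}$, and $\cE_d^\circ=\{0\}$ for every finite $d$.
\item[(b)] $\cE_3=\cE_4=\cR_1$.
\item[(c)] $\cR_r\subseteq\cE_{2r+1}\subseteq\cE_\infty\subseteq\cV$ for every $r\ge1$.
\item[(d)] If the entries of $H_k$ are jointly Gaussian, possibly with singular covariance, then
$$\cE_{2r+1}=\cE_{2r+2}=\cR_r\quad(r\ge0),\qquad \cE_\infty=\cR_{n_x}.$$
\end{itemize}
Whenever these statements exclude a vector $c$, the corresponding error has a positive lower limit as $h\to0$.
\end{theorem}

\begin{proof}
See Appendix \ref{Amain}.
\end{proof}

\begin{remark}
This answers the question of the Introduction. If $0\ne c\in\cR_1$, then for every $H^0$ and every attack probability $\lb<1$,
$$\eps_3(c,h)<\eps^0(c;H^0)\quad\text{for all sufficiently small }h.$$
By Proposition \ref{pfloor}, no quadratic estimator achieves this for $H^0=\Hb$, at any sampling period. For a scalar signal and sensor, $\cR_1=\mathbb R$ exactly when the gain has nonzero mean and nonzero variance.
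\end{remark}

\begin{remark}
For $n_z=1$, put $M=E[\Ht_k^T\Ht_k]$. The whole signal is recovered at degree $2r+1$ if
\begin{equation}\label{rank}
\mathrm{rank}\,\big(MQ\Hb^T\,\big|\,(MQ)^2\Hb^T\,\big|\,\cdots\,\big|\,(MQ)^r\Hb^T\big)=n_x,
\end{equation}
and for Gaussian $H_k$ only then. The condition resembles Kalman's, but $A$, $D$, $R$ and the attack parameters do not occur in it. Since every mean and covariance is realized by a Gaussian matrix, part (d) also shows that $\cR_r$ is the largest subspace whose recovery at degree $2r+1$ can be guaranteed from second-order information on $H_k$.
\end{remark}

\section{Polynomial estimation algorithm}

Linear statistics of the data track $Y$, and quadratic ones track $\frac12x^TM_Sx$. The covariation rate of $u^TY$ and $\frac12x^TM_Sx$ is $(M_SQ\Hb^Tu)^Tx$, which is linear in the signal and free of $v$. The algorithm estimates this rate and repeats the operation. By linearity, it suffices to treat
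\begin{equation}\label{word}
c=M_{S_r}Q\cdots M_{S_1}Q\,\Hb^Tu.
\end{equation}

Define block lengths by
$$\delta_0=2h,\qquad l_j=\big\lceil\delta_j^{-1/2}/6\big\rceil,\qquad \delta_{j+1}=6l_j\delta_j,$$
so that $\delta_j\asymp h^{2^{-j}}$. The blocks of level $j$ are the intervals $((i-1)\delta_j,i\delta_j]$ contained in $(0,1]$. To the $i$th block of level $0$ we attach
\begin{equation}\label{lev0}
\xi^{(0)}_i=\frac{u^Ty_{2i}}{p},\qquad
\Theta^{(0)}_i=\frac{y_{2i}y_{2i}^T-\lb\Sigma^w}{2p}-\frac{y_{2i}y_{2i-1}^T}{2p^2}.
\end{equation}
A block of level $j+1$ consists of $6l_j$ blocks of level $j$, which we renumber $1,\ldots,6l_j$. Let $\omega_i$ equal $1$, $-2$ and $1$ on the first, second and last third of these indices. For $0\le j<r$, attach to the block of level $j+1$
\begin{equation}\label{levj}
\Theta^{(j+1)}=\frac1{6l_j}\sum_i\Theta_i^{(j)},\qquad
\xi^{(j+1)}=\frac{3}{\delta_{j+1}l_j^2}\Big(\sum_{i\text{ odd}}\omega_i\xi^{(j)}_i\Big)\Big(\sum_{i\text{ even}}\omega_i\,\mathrm{tr}\big(S_{j+1}\Theta_i^{(j)}\big)\Big).
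\end{equation}

\begin{theorem}\label{talg}
Let $c$ be given by (\ref{word}). For $\delta_{r+1}\le t\le1$, let $\widehat F(t)$ be the average of the values $\xi^{(r)}$ over the last block of level $r+1$ completed by time $t$. Then $\widehat F(t)$ is a polynomial of degree at most $2r+1$ in the observations up to time $t$, and, uniformly in $t$,
$$\widehat F(t)-c^Tx(t)=O\big(\delta_{r+1}^{1/2}\big).$$
Consequently, $\eps_{2r+1}(c,h)=O(h^{2^{-r-1}})$ for every $c\in\cR_r$.
\end{theorem}

\begin{proof}
See Appendix \ref{Aalg}.
\end{proof}

\subsection{Computational procedure}

\begin{itemize}
\item[\em 1)] \emph{Offline step.} Compute $\cR_r$ and write $c$ as a combination of at most $n_x$ of the vectors in (\ref{Rr}). One copy of the algorithm is run for each of them.
\item[\em 2)] \emph{Updating.} After each pair of observations, compute (\ref{lev0}) and add it to the running sums in (\ref{levj}). When a block ends, evaluate (\ref{levj}), pass the result to the next level and reset the sums.
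\item[\em 3)] \emph{Output.} When a block of level $r+1$ ends, replace the current estimate by the average of $\xi^{(r)}$ over that block.
\end{itemize}
The number of stored sums and counters does not depend on $h$. The matrices $A$, $D$ and $R$ are not used.

\subsection{Optimality of the rate}

For a given finite degree $d$, consider the following support condition.
\begin{itemize}
\item[\em (H5)] For at least one $X\in\mathbb R^{n_x+n_z}$, no nonzero polynomial of degree at most $d$ vanishes $\pi_X$-almost everywhere.
\end{itemize}
It holds for all $d$ if $\lb>0$ and $w_k$ has a density. For $n_z=1$, it says that some $\pi_X$ has at least $d+1$ support points.

\begin{theorem}\label{trate}
Let $d<\infty$ and $c\ne0$. Under (H1)--(H5), $\eps_d(c,h)\ge\kappa h^{1/4}$ for small $h$. If, in addition, $d\ge3$ and $c\in\cR_1$, then
$$\eps_d(c,h)\asymp h^{1/4}.$$
\end{theorem}

\begin{proof}
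See Appendix \ref{Arate}.
\end{proof}

\begin{remark}
This bound comes from the degree restriction. To see it, let $n_x=n_z=1$ and $\Hb M\ne0$, and write $x=x(1)$. Theorem \ref{talg} gives a cubic estimate $\widehat x=x+O(h^{1/8})$. By Lemma \ref{lblock}(a), the last value of $2\Theta^{(1)}/M$ is an estimate $\widehat s=x^2+O(h^{1/4})$. Put
$$\widetilde x=\mathrm{sign}(\widehat x)\sqrt{\max(\widehat s,0)},\qquad \rho=|\widehat x-x|+|\widehat s-x^2|^{1/2}=O(h^{1/8}).$$
If $|x|>\rho$, the sign is correct and $|\widetilde x-x|\le\rho^2/|x|$. Otherwise $|\widetilde x-x|\le3\rho$. In both cases $(\widetilde x-x)^2\le9\rho^{8/3}|x|^{-2/3}$. Since $|x|^{-2/3}\in L^{5/4}$, H\"older's inequality gives $\eps_\infty(1,h)=O(h^{1/3})$.
\end{remark}

\section{Examples}

\noindent\emph{Missing measurements.} The simulation model of \cite[Section 5]{CL} is scalar, with $H_k=0.9\theta_k$ for Bernoulli variables $\theta_k$ of mean $\overline\theta$, and with two-valued attack noise. Its signal and noise are unit-period samples of equations (\ref{sde}) with $A=\ln0.95$ and $D=\ln0.75$. Let us sample the same processes faster.

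Here $M=0.81\,\overline\theta(1-\overline\theta)$. If $0<\overline\theta<1$ and $0<\lb<1$, then $\cR_1=\mathbb R$ and $\pi_X$ has four support points for generic $X$. Hence $\eps_3(1,h)\asymp h^{1/4}$, while the linear and quadratic errors share a positive limit. If $\overline\theta=1$, then $\cV=\{0\}$ and no estimator has vanishing error, even without attacks. So the monotonicity in $\overline\theta$ observed in \cite{CL} for degrees one and two fails for degree three when $h$ is small.

\medskip
\noindent\emph{A network with fading sensors.} Let the $i$th row of $H_k$ be $\theta_k^{(i)}b_i^T$, with fixed $b_i\ne0$. Suppose that the gains of different sensors are uncorrelated, with means $\overline\theta_i\ne0$ and variances $\sigma_i^2$. Then $M_S=\sum_iS_{ii}\sigma_i^2b_ib_i^T$. If $u$ is the $i$th unit vector and $S=uu^T$, then
$$M_SQ\Hb^Tu=\sigma_i^2\,\overline\theta_i\,(b_i^TQb_i)\,b_i.$$
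Thus $\cR_1=\cV$ and, whatever the laws of the gains,
$$\cE_3=\cE_\infty=\mathrm{span}\{b_i:\sigma_i>0\}.$$
The recoverable functionals are precisely the combinations of those measured by the unreliable sensors.

\medskip
\noindent\emph{One sensor and $n$ states.} Let $n_x=n$, $n_z=1$ and $Q=I$, and let the entries of $H_k$ be independent Gaussian variables with mean $1$ and variances $\mu_1,\ldots,\mu_n>0$. The matrix in (\ref{rank}) has entries $\mu_i^j$. If the $\mu_i$ are distinct, its rank is $\min(r,n)$, so the whole signal is recovered at degree $2n+1$ and at no lower degree. This holds even for $A=0$ and $n\ge2$, when $(A,\Hb)$ is unobservable. If $\mu_1=\mu_2$, no estimator recovers the difference of the first two coordinates, whatever $A$ is.

\section{Conclusion}

Under (H1)--(H4) and fast sampling, randomness of the measurement matrix can separate the signal from time-correlated noise, and white deception attacks of probability below one cannot prevent it. Among polynomial estimators of fixed degree, exact recovery needs products across sampling times and first occurs at degree three. We have identified the recoverable subspace up to degree four for all laws satisfying (H2), and in all degrees for Gaussian matrices and for uncorrelated fading gains with nonzero means.

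For other laws and $d\ge5$, we have proved only the inclusions of Theorem \ref{tmain}(c). The rates of Theorem \ref{talg} for $r\ge2$ are not claimed to be optimal. The results on recovery are asymptotic, and we have not determined the sampling period at which the cubic filter overtakes the perfect sensor.

\appendix

\section{Proof of Proposition \ref{pfloor}}\label{Afloor}

We first state two standard facts, used here and below.

\begin{itemize}
\item[\em (G1)] (Cameron--Martin--Girsanov \cite[Chapter 7]{LS}.) Let $dX'=\mathcal A'X'dt+dW'$, where $\mathcal A'$ is a constant matrix, $W'$ is a Brownian motion with covariance $\Sigma$, and $X'(0)$ is an independent nondegenerate Gaussian vector. For every deterministic $C^1$ path $\gamma$, the laws of $X'+\gamma$ and $X$ on $[0,1]$ are equivalent.
\item[\em (G2)] (Hypercontractivity \cite[Chapter 5]{Jan}.) A scalar or vector polynomial $Z$ of degree at most $d$ in any number of jointly Gaussian variables satisfies $\|Z\|_4\le C_d\|Z\|$.
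\end{itemize}
By (G2) and the Cauchy--Schwarz inequality, with $\eta_d=1/(4C_d^4)$,
\begin{equation}\label{anti}
E\big[|Z|^2\mathbf 1_\Omega\big]\ge\tfrac12\|Z\|^2\quad\text{for every event $\Omega$ with }P(\Omega)\ge1-\eta_d.
\end{equation}
Taking $\Omega=\{|Z|\le\epsilon\}$ shows that Gaussian polynomials of bounded degree that tend to zero in probability also do so in $L^2$.

\medskip
Suppose that $\eps^0(c;H^0)=0$. Then $c^Tx(1)$ is almost surely a fixed measurable function of the path $H^0x+v$. By (G1), the same identity holds for the process $(x+c,\,v-H^0c)$, which produces the same path. Hence $|c|^2=0$.

The first two inequalities follow from $\cP_1\subset\cP_2^\circ\subset\cP_2$. For $F\in\cP_2$, Proposition \ref{pmom} gives $E[F\,|\,X]=G_1+G_2$, where $G_1$ is linear in the $Y_k$ and $G_2$ is even in $X$. Since $X$ and $-X$ have the same law, $G_2$ is orthogonal to $c^Tx(1)-G_1$. By Jensen's inequality,
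$$\|c^Tx(1)-F\|^2\ge\|c^Tx(1)-G_1-G_2\|^2\ge\|c^Tx(1)-G_1\|^2\ge\eps^0(c;\Hb).$$

Finally, the average of $y_k/p$ over the $\lceil h^{-1/2}\rceil$ sampling times nearest to $t$ converges to $Y(t)$ in $L^2$. Indeed, its conditional mean given $X$ does, and its expected conditional variance is $O(h^{1/2})$. By Gaussianity, $E[c^Tx(1)\,|\,Y]$ lies in the closed linear span of the entries of the $Y(t)$. Therefore $\limsup_{h\to0}\eps_1(c,h)\le\eps^0(c;\Hb)$. \qed

\section{Proof of Theorem \ref{tmain}}\label{Amain}

The inclusion $\cR_r\subseteq\cE_{2r+1}$ follows from Theorem \ref{talg}, whose proof does not use this appendix. For the exclusions, suppose that the error in one of the classes has lower limit zero. There are then periods $h_n\to0$ and estimators $F_n$ in that class with $F_n\to c^Tx(1)$ in $L^2$. By Jensen's inequality,
\begin{equation}\label{Gn}
G_n(X):=E[F_n\,|\,X]\longrightarrow c^Tx(1)\quad\text{in }L^2.
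\end{equation}
We show that $c$ belongs to the asserted subspace.

\medskip
\noindent$\bullet$ \emph{A functional that passes to the limit.}
Let $X^0$ be a Brownian motion with covariance $\Sigma$, started from an independent $N(0,\Sigma)$ vector. Let $\zeta\sim N(0,\Sigma)$ be independent of $X^0$, and define the complex process
$$X^*(t)=X^0(t)+\mathrm i\sqrt{1+t}\,\zeta.$$
Its second moments, without conjugation, are
$$E\big[X^*(s)X^*(t)^T\big]=\varphi(s,t)\Sigma,\qquad \varphi(s,t)=1+\min(s,t)-\sqrt{(1+s)(1+t)}.$$
Wick's formula, which expresses the expectation of a product of centered Gaussian variables as a sum over pairings, holds for $X^*$ by multilinearity. Since $\varphi(t,t)=0$, every polynomial $f$ satisfies
\begin{equation}\label{one}
E\big[f(X^*(t)+Ja)\big]=f(Ja).
\end{equation}
For a polynomial $G$ in finitely many values of the path, put
$$\Lambda(G)=\nabla_a\,E\big[G(X^*+Ja)\big]\Big|_{a=0}\in\mathbb R^{n_x}.$$

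\begin{lemma}\label{llim}
If the $G_n$ in (\ref{Gn}) are polynomials of bounded degree, then $\Lambda(G_n)\to c$.
\end{lemma}

\begin{proof}
Let $K_n(X)=G_n(X)-c^Tx(1)$. Fix real vectors $a,b$, and put $\gamma(t)=Ja+\sqrt{1+t}\,b$. By (G1), $K_n(X^0+\gamma)\to0$ in probability, and hence in $L^2$ by (\ref{anti}). The functions $\Psi_n(a,b)=E[K_n(X^0+\gamma)]$ are thus polynomials of bounded degree, in a fixed number of variables, that tend to zero pointwise. So their coefficients tend to zero. Since $\Lambda(c^Tx(1))=c$,
$$\Lambda(G_n)-c=\nabla_aE[\Psi_n(a,\mathrm i\zeta)]\big|_{a=0},$$
which is a fixed linear function of those coefficients.
\end{proof}

\noindent$\bullet$ \emph{Kronecker-power estimators.}
If $F_n\in\cP_d^\circ$, then $G_n$ is a linear combination of terms $m_\alpha(X_k)$. By (\ref{one}) and Proposition \ref{pmom}(b), $\Lambda(m_\alpha(X_k))=J^T\nabla m_\alpha(0)=0$. Hence $c=0$.

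\medskip
\noindent$\bullet$ \emph{Estimators of finite degree.}
Let $G$ be a product, of degree at most $d$, of factors $u^TY_k$ and $x_k^TM_Sx_k$. The shift by $Ja$ does not affect the linear factors. So $\Lambda(G)$ is a sum of expectations, in each of which one quadratic factor is replaced by the vector $2M_Sx_k^*$ and the remaining factors are evaluated at $X^*$. Apply Wick's formula, using
$$E\big[x^*(s)x^*(t)^T\big]=\varphi(s,t)Q,\qquad E\big[x^*(s)\,u^TY^*(t)\big]=\varphi(s,t)Q\Hb^Tu.$$
A pairing defines a graph on the factors. The replaced factor and the linear factors have degree one in this graph, and the other factors have degree two. The component of the replaced factor is therefore a path that ends at a linear factor. If it contains $j\ge1$ quadratic factors, including the replaced one, it contributes a multiple of $M_{S_j}Q\cdots M_{S_1}Q\Hb^Tu$, and $2j+1\le d$. All other components contribute scalars. Thus
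\begin{equation}\label{wick}
\Lambda(G)\in\cR_{\lfloor(d-1)/2\rfloor}.
\end{equation}
By Proposition \ref{pmom}(a), such products suffice when $H_k$ is Gaussian or $d\le2$.

For arbitrary $H_k$ and $d\le4$, there are two further types. For $G=T(x_k)$, with $T$ homogeneous of degree $3$ or $4$, (\ref{one}) gives $\Lambda(G)=\nabla T(0)=0$. For $G=T(x_k)\,u^TY_j$, with $T$ cubic, $\Lambda(G)$ is a centered Gaussian moment of order three, hence zero.

In all these cases $G_n$ satisfies (\ref{wick}), and Lemma \ref{llim} gives $c\in\cR_{\lfloor(d-1)/2\rfloor}$. This proves (a), (b) and the first assertion of (d).

\medskip
\noindent$\bullet$ \emph{Unrestricted estimators.}
Choose the version $G_n(X)=\int F_n\,d(\pi_{X_1}\otimes\cdots\otimes\pi_{X_N})$, with value zero where the integral does not exist. Passing to a subsequence, assume that (\ref{Gn}) holds almost surely. Suppose that $\tau$ is an affine map of $\mathbb R^{n_x+n_z}$ with $\pi_{\tau X}=\pi_X$ for all $X$, and that the paths $\tau X$ and $X$ have equivalent laws. Then $G_n(\tau X)=G_n(X)$, and both sides converge almost surely. Hence $\tau$ leaves $c^Tx(1)$ unchanged almost surely.

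If $a\perp\cV$, then $H_ka=\Hb a$ almost surely, so $\tau X=X+Ja$ has these properties, by (G1). Therefore $c^Ta=0$. This shows $c\in\cV$ and completes (c).

Now let $H_k$ be Gaussian. Replacing $x$, $H_k$ and $c$ by $Q^{-1/2}x$, $H_kQ^{1/2}$ and $Q^{1/2}c$ replaces $\cR_r$ by $Q^{1/2}\cR_r$, so we may assume $Q=I$. The space $\mathcal K=\cR_{n_x}+\mathrm{range}\,\Hb^T$ satisfies $M_S\mathcal K\subseteq\cR_{n_x}\subseteq\mathcal K$. As $M_S$ is symmetric, it commutes with the orthogonal projection $\Pi$ onto $\mathcal K$. The reflection $U=2\Pi-I$ thus satisfies
$$\Hb U=\Hb,\qquad U^TM_SU=M_S\quad\text{for all }S.$$
The Gaussian vectors $H_kUx$ and $H_kx$ have the same mean and covariance, so $\tau(x,v)=(Ux,v)$ preserves $\pi_X$. It also preserves $\Sigma$, so (G1) applies. Hence $Uc=c$, that is, $c\in\mathcal K$. We already know that $c=M_Ib$ for some $b$. Therefore $c=\Pi c=M_I\Pi b\in\cR_{n_x}$. \qed

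\section{Proof of Theorem \ref{talg}}\label{Aalg}

Let $\delta=\delta(h)\to0$ be a multiple of $h$, and let $\cG_\delta=\sigma(X(i\delta):0\le i\le1/\delta)$. Let $f$ be a fixed polynomial on $\mathbb R^{n_x+n_z}$. We call $(\xi_i)$ a \emph{$\delta$-proxy for $f$} if each $\xi_i$ is a function of the observations in $((i-1)\delta,i\delta]$ and
$$\xi_i=O(1),\qquad E[\xi_i\,|\,\cG_\delta]=f\big(X((i-1)\delta)\big)+O(\sqrt\delta).$$
By the Markov property and (H2)--(H4), the observations of different blocks are conditionally independent given $\cG_\delta$.

\begin{lemma}\label{lblock}
Let $(\xi_i)$ and $(\xi_i')$ be $\delta$-proxies for $f$ and $g$. Put $l=\lceil\delta^{-1/2}/6\rceil$ and $\Delta=6l\delta$. In each $\Delta$-block $(s,s+\Delta]$, number the $\delta$-blocks $1,\ldots,6l$ and set
$$\overline\xi=\frac1{6l}\sum_i\xi_i,\qquad \sigma=\frac1l\sum_{i\text{ odd}}\omega_i\xi_i,\qquad \sigma'=\frac1l\sum_{i\text{ even}}\omega_i\xi'_i.$$
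\begin{itemize}
\item[(a)] $\overline\xi=f(X(s))+O(\sqrt\Delta)$. In particular, these averages form a $\Delta$-proxy for $f$.
\item[(b)] The variables $3\sigma\sigma'/\Delta$ form a $\Delta$-proxy for $\nabla f^T\Sigma\nabla g$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\Delta\asymp\sqrt\delta\asymp1/l$, and put $t_i=s+(i-1)\delta$. Given $\cG_\delta$, the variables $\xi_i-E[\xi_i\,|\,\cG_\delta]$ are independent and centered, so they are martingale differences. For bounded deterministic weights $a_i$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{burk}
\frac1l\sum_ia_i\big(\xi_i-E[\xi_i\,|\,\cG_\delta]\big)=O(l^{-1/2})=O(\sqrt\Delta).
\end{equation}
By (\ref{sde}) and Taylor's formula,
\begin{equation}\label{taylor}
f(X(t_i))=f(X(s))+\nabla f(X(s))^T\big(W(t_i)-W(s)\big)+O(\Delta).
\end{equation}
These two estimates prove (a).

For (b), the weights $\omega_i$ sum to zero over each parity class. By (\ref{taylor}),
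$$E[\sigma\,|\,\cG_\delta]=\nabla f(X(s))^T\beta+O(\Delta),\qquad \beta=\frac1l\sum_{i\text{ odd}}\omega_iW(t_i)=O(\sqrt\Delta).$$
The same holds for $\sigma'$, with $g$ and the corresponding sum $\beta'$ over even indices. With (\ref{burk}), this gives $\sigma,\sigma'=O(\sqrt\Delta)$, so $\sigma\sigma'/\Delta=O(1)$. Since $\sigma$ and $\sigma'$ use disjoint blocks, they are conditionally independent, and
\begin{equation}\label{prod}
E[\sigma\sigma'\,|\,\cG_\delta]=\nabla f(X(s))^T\beta\beta'^T\,\nabla g(X(s))+O(\Delta^{3/2}).
\end{equation}

Write $\beta=\int_s^{s+\Delta}\psi\,dW$, where $\psi(t)=l^{-1}\sum_{i\text{ odd},\,t_i>t}\omega_i$, and define $\psi'$ likewise. Both step functions are uniformly within $O(1/l)$ of the piecewise linear function with values $0,-1,1,0$ at $s$, $s+\Delta/3$, $s+2\Delta/3$, $s+\Delta$. The square of that function has integral $\Delta/3$, so
$$E[\beta\beta'^T]=\tfrac13\Delta\Sigma+O(\Delta^2).$$
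Also $\int\psi=\int\psi'=0$, because $\beta$ and $\beta'$ are averages of second differences of $W$ with step $\Delta/3$.

The field $\cG_\Delta$ is generated by $X(0)$ and the independent innovations of the $\Delta$-blocks. Among these, only
$$\nu=\int_s^{s+\Delta}e^{\mathcal A(s+\Delta-t)}dW(t)$$
is correlated with $(\beta,\beta')$. As $\int\psi=0$, we have $Cov[\beta,\nu]=O(\Delta^2)$, while $Cov[\nu]^{-1}=O(1/\Delta)$. Thus $b=E[\beta\,|\,\cG_\Delta]$ is $O(\Delta^{3/2})$, and so is $b'=E[\beta'\,|\,\cG_\Delta]$. By joint Gaussianity,
$$E[\beta\beta'^T\,|\,\cG_\Delta]=E[\beta\beta'^T]+bb'^T-E[bb'^T]=\tfrac13\Delta\Sigma+O(\Delta^2).$$
Since $\cG_\Delta\subset\cG_\delta$ and $X(s)$ is $\cG_\Delta$-measurable, conditioning (\ref{prod}) on $\cG_\Delta$ proves (b).
\end{proof}

Put $g_S(X)=\frac12x^TM_Sx$ and $f_0(X)=u^TY$. For $j\ge1$, put $f_j(X)=c_j^Tx$, where $c_0=\Hb^Tu$ and $c_j=M_{S_j}Qc_{j-1}$. From (\ref{obs}) and (\ref{lev0}),
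$$E[\xi_i^{(0)}\,|\,X]=f_0(X_{2i}),\qquad
E\big[\mathrm{tr}(S\Theta_i^{(0)})\,\big|\,X\big]=g_S(X_{2i})+\tfrac12Y_{2i}^TS(Y_{2i}-Y_{2i-1}).$$
The increments of $X$ within a block of level $0$ are $O(\sqrt h)$. Hence $\xi^{(0)}$ and $\mathrm{tr}(S\Theta^{(0)})$ are $\delta_0$-proxies for $f_0$ and $g_S$. By Lemma \ref{lblock}(a), $\mathrm{tr}(S\Theta^{(j)})$ is a $\delta_j$-proxy for $g_S$, and it has degree at most two in the observations.

Since $\Sigma$ is block diagonal and $g_S$ does not depend on $v$,
$$\nabla f_j^T\,\Sigma\,\nabla g_{S_{j+1}}=c_j^TQM_{S_{j+1}}x=f_{j+1}.$$
By induction and Lemma \ref{lblock}(b), $\xi^{(j)}$ is a $\delta_j$-proxy for $f_j$, of degree at most $2j+1$. A last application of Lemma \ref{lblock}(a) gives $\widehat F(t)=c^Tx(s)+O(\delta_{r+1}^{1/2})$, where $s$ is the left end of the block used. Finally, $t-s<2\delta_{r+1}$, so $x(t)-x(s)=O(\delta_{r+1}^{1/2})$. \qed

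\section{Proof of Theorem \ref{trate}}\label{Arate}

The upper bound is Theorem \ref{talg} with $r=1$. For the lower bound, take $F\in\cP_d$, and put $G=E[F\,|\,X]$ and $K=c^Tx_N-G$. Both are polynomials in $X_1,\ldots,X_N$ of degree at most $d$, and
$$\eps:=\|c^Tx_N-F\|^2=\|K\|^2+E\big[Var(F\,|\,X)\big].$$
Let $\nabla_k$ be the gradient in $X_k$. Fix $a$ with $c^Ta=1$, and define
$$g_k=(Ja)^T\nabla_kG,\qquad r_k=1-\sum_{j=k}^Ng_j=(Ja)^T\sum_{j=k}^N\nabla_jK\quad(1\le k\le N),\qquad r_{N+1}=1.$$

\noindent$\bullet$ \emph{The conditional variance controls $g_k$.}
Let $\phi(y)$ be the vector of monomials $y^\alpha$ with $1\le|\alpha|\le d$. Let $m(X)$ and $\Xi(X)$ be its mean and covariance under $\pi_X$; both are polynomial in $X$. For fixed $k$, write $F=F_0+F_1^T\phi(y_k)$, where $F_0$ and $F_1$ do not involve $y_k$. Then $E[F_0\,|\,X]$ and $\vartheta_k=E[F_1\,|\,X]$ are polynomials of degree at most $d$ in the $X_j$, $j\ne k$. Consequently,
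\begin{equation}\label{gk}
g_k=\vartheta_k^T\,\frac{\partial m}{\partial X}(X_k)\,Ja,
\end{equation}
and H\"older's inequality and (G2) give $\|g_k\|\le C\|\vartheta_k\|$.

Given $X$, the variable $\vartheta_k^T(\phi(y_k)-m(X_k))=E[F\,|\,X,y_k]-G$ is the projection of $F$ onto the centered functions of $y_k$. These spaces are orthogonal for different $k$, so Bessel's inequality yields
$$Var(F\,|\,X)\ge\sum_k\vartheta_k^T\,\Xi(X_k)\,\vartheta_k.$$
By (H5), $\det\Xi$ is a nonzero polynomial, so $\Xi$ is positive definite almost everywhere. The densities of $X(t)$, $0\le t\le1$, are dominated by one integrable function. Hence there is $\kappa>0$ with $P(\Xi(X_k)\ge\kappa I)\ge1-\eta_d$ for all $k$ and $h$. By (\ref{anti}), $E[\vartheta_k^T\Xi(X_k)\vartheta_k]\ge\frac\kappa2\|\vartheta_k\|^2$. Therefore
\begin{equation}\label{b1}
\sum_{k=1}^N\|g_k\|^2\le C\eps.
\end{equation}

\noindent$\bullet$ \emph{The conditional bias controls $r_k$.}
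Let $\Phi=e^{\mathcal Ah}$. Regard $K$ as a polynomial in the independent Gaussian vectors $X(0)$ and $\nu_k=X_k-\Phi X_{k-1}$, and let $V_k$ be its gradient in $\nu_k$. A polynomial $Z$ of degree at most $d$ in independent standard Gaussian variables satisfies $E|\nabla Z|^2\le d\,\|Z\|^2$, as its Hermite expansion shows. Since $Cov[\nu_k]\ge\kappa hI$, we obtain $h\sum_k\|V_k\|^2\le C\eps$.

By the chain rule, $\nabla_kK=V_k-\Phi^TV_{k+1}$, with $V_{N+1}=0$. Thus
$$\sum_{j\ge k}\nabla_jK=V_k+(I-\Phi^T)\sum_{j>k}V_j.$$
The last term has $L^2$ norm at most $Ch\sum_j\|V_j\|\le C\sqrt\eps$. It follows that
\begin{equation}\label{b2}
h\sum_{k=1}^N\|r_k\|^2\le C\eps.
\end{equation}

\noindent$\bullet$ \emph{Conditioning on $X_k=0$.}
By (\ref{gk}) and Proposition \ref{pmom}(b), $g_k$ vanishes when $X_k=0$. For polynomials of bounded degree, conditioning on this null event is a bounded operation. Indeed, let $Z_k=Cov[X_k]^{-1/2}X_k$, let $He_\alpha$ be the Hermite polynomials, and put
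$$\ell_k=\sum_{|\alpha|\le d}\frac{He_\alpha(0)\,He_\alpha(Z_k)}{\alpha!}.$$
Then $E[\ell_kf(X_k)]=f(0)$ for every polynomial $f$ of degree at most $d$. By Gaussian regression, $E[g_k\,|\,X_k]$ is such a polynomial in $X_k$, and it vanishes at zero. Hence
$$E[\ell_k]=1,\qquad E[\ell_kg_k]=0.$$
Since $Cov[X(t)]$ is smooth and positive definite on $[0,1]$, we also have
$$\|\ell_k\|\le C,\qquad \|\ell_k-\ell_j\|\le C\sqrt{|k-j|h}.$$

Let $n=\lceil h^{-1/2}\rceil$, and put $\overline\ell_k=n^{-1}(\ell_{k-n}+\cdots+\ell_{k-1})$ for $n<k\le N+1$. For $n<k\le N$,
$$\|\overline\ell_{k+1}-\ell_k\|\le Ch^{1/4},\qquad \|\overline\ell_{k+1}-\overline\ell_k\|=n^{-1}\|\ell_k-\ell_{k-n}\|\le Ch^{3/4}.$$
The numbers $\rho_k=E[\overline\ell_kr_k]$ satisfy $\rho_{N+1}=1$. Using $r_{k+1}-r_k=g_k$ and $E[\ell_kg_k]=0$,
$$\rho_{k+1}-\rho_k=E\big[(\overline\ell_{k+1}-\ell_k)g_k\big]+E\big[(\overline\ell_{k+1}-\overline\ell_k)r_k\big].$$
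The Cauchy--Schwarz inequality, (\ref{b1}) and (\ref{b2}) now give
$$\sum_{n<k\le N}(\rho_{k+1}-\rho_k)^2\le Ch^{1/2}\eps,\qquad \sum_{n<k\le N}\rho_k^2\le C\eps/h.$$
Let $L=\lceil h^{-3/4}\rceil$, with $h$ so small that $L+n\le N$. For $N-L<k\le N$, summing the increments from $k$ to $N$ gives $1\le2\rho_k^2+CLh^{1/2}\eps$. Averaging over these $L$ indices,
$$1\le C\eps\Big(\frac1{hL}+Lh^{1/2}\Big)\le C\eps\,h^{-1/4}.$$
The constants do not depend on $F$, so $\eps_d(c,h)\ge\kappa h^{1/4}$. \qed

\end{document}
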